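\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Pb{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\Oc{\mathcal{O}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\begin{document}

\title{A maximum principle for the thermodynamical limit of the Autolib'
model with unbounded capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fayolle and Fricker on the mean-field
equations of a car-sharing system with parking reservation and stations of
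unbounded capacity. The proof follows a sequence which measures how far the
content of a station is from being memoryless. Because mass is conserved, this
sequence solves a tridiagonal system obeying a maximum principle. One explicit
supersolution gives convergence to the product-form equilibrium from every
initial law with finite positive mean. Two more give the rate
$v=\min\{\mu,\lambda(1-\sqrt\beta)^2\}$, where $\lambda$ is the demand rate,
$1/\mu$ the mean travel time and $\beta$ the equilibrium probability of finding
a car. For the rate we assume that the initial content of a station has tail
$\Oc(z^{-n})$, for an explicit $z>1$. The original statement has no tail
assumption. We show that it is false without one, and that $z$ cannot be
replaced by a smaller number.
\end{abstract}

\textbf{Keywords:} mean-field limit, car sharing, queues in tandem, maximum
principle, relaxation time.

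\section{Introduction}\label{sec:intro}
This paper deals with the long-time behavior of a nonlinear Markov process
which describes a typical station of a large car-sharing network. The process
arises in the thermodynamical limit, where the number of stations grows while
the number of cars per station tends to a constant $U>0$. For stations of
unbounded capacity, the main theorem of Fayolle and Fricker
\cite[Theorem~2.3]{FF} asserts that its Kolmogorov equations have a unique
solution, which conserves mass and tends to a product-form law at an explicit
exponential rate.

The argument of \cite{FF} uses generating functions, a Volterra equation with
a Bessel kernel, two monotone iteration schemes and the transient asymptotics
of the $M/M/1$ queue. We replace these by a change of variables and an
elementary comparison lemma. We keep from \cite{FF} the description by two
queues in tandem and the intensity $\delta(t)$ of the flow between them, but
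use none of its results.

Several neighboring models have been treated before. With zero travel times one
obtains the mean-field zero-range process, whose relaxation was proved by
entropy methods in \cite{Graham,MS}; Lemma~\ref{lem:delta}(ii) below adapts
\cite[Lemma~3]{MS}. Oseledets and Khmelev studied the stability of a related
transportation network \cite{OK2}, and of countable systems whose transposed
Jacobian is a Markov generator \cite{OK1}. The closest technique comes from the
Becker--D\"oring equations. There, Ca\~nizo, Einav and Lods \cite{CEL} apply a
maximum principle and supersolutions to tail sums in order to bound moments,
and Murray and Pego \cite{MP} use a similar principle for partial sums of the
linearized equation. In \cite{CEL}, convergence to equilibrium is an input. The
point of the variables \eqref{eq:W} introduced here is that the mean-field
feedback becomes a killing term, so that the maximum principle itself yields
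the convergence and its rate.

\subsection{The model}
There are $N$ stations and $M_N$ cars, with $M_N/N\to U$. Users come to each
station at rate $\lambda$, and are lost if they find no car. Otherwise, the user
takes a car and reserves a space at a uniformly chosen station. The reservation
turns into a parked car after an exponential travel time of mean $1/\mu$.
Reservations and parked cars are both called \emph{particles}. We are concerned
only with the limiting equations \eqref{eq:kolmo}; see \cite{FF} and the
references given there for the passage to the limit $N\to\infty$.

\subsection{Main outcomes}
\begin{itemize}
\item Section~\ref{sec:model} states the theorem. Existence, uniqueness, mass
conservation and convergence hold for every initial law of mean $U$. The rate
holds under the tail condition \eqref{eq:tail}, whatever the initial split
between reservations and cars, and for the whole distribution.
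\item Section~\ref{sec:proof} gives the proof.
\item Section~\ref{sec:nec} shows that the exponent in \eqref{eq:tail} is
optimal. In particular, the rate in \cite[Theorem~2.3(iii)]{FF} does not hold
in the generality in which it is printed. The proof of the theorem does not
depend on this section.
\item The Appendix proves two standard consequences of Gronwall's lemma.
\end{itemize}

\section{The mean-field equations}\label{sec:model}
Fix $\lambda,\mu,U>0$, and let $\N=\{0,1,\dots\}$. We write $\|\cdot\|$ for the
$\ell_1$ norm, and $\Lambda$ for the set of probability measures on $\N^2$
under which $j+k$ has mean $U$. The proportion $\alpha_{j,k}(t)$ of stations
with $j$ reservations and $k$ cars satisfies
\begin{equation}\label{eq:kolmo}
\frac{d\alpha_{j,k}}{dt}+\bigl[\lambda b(t)+\mu j+\lambda\ind{k>0}\bigr]\alpha_{j,k}
=\lambda b(t)\alpha_{j-1,k}+\mu(j+1)\alpha_{j+1,k-1}+\lambda\alpha_{j,k+1},
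\end{equation}
where $b(t)\egaldef1-\sum_j\alpha_{j,0}(t)$ and terms with a negative index
vanish. A \emph{solution} is a family $(\alpha(t))_{t\ge0}$ of probability
measures on $\N^2$, with continuous coordinates, which satisfies
\eqref{eq:kolmo} in integrated form. By Scheff\'e's lemma it is continuous in
$\ell_1$, so that $b$ is continuous.

\subsection{A tandem with prescribed input}\label{sec:tandem}
Let $f:[0,\infty)\to[0,1]$ be continuous. The \emph{tandem driven by $f$} is
the process $(R(t),V(t))$ of reservations and cars built from the following
independent ingredients:
\begin{itemize}
\item an initial state with law $\alpha(0)$;
\item a Poisson process of new reservations, with intensity $\lambda f(t)$;
\item for each reservation, an exponential time with parameter $\mu$, after
which it becomes a car;
\item a Poisson process $S$ of rate $\lambda$, each point of which removes a
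car if there is one.
\end{itemize}
This process makes finitely many jumps in bounded time. Its law solves the
forward equations, namely \eqref{eq:kolmo} with $f$ in place of $b$, which we
call the \emph{linear system driven by $f$}.

\subsection{Results}
Put $\rho\egaldef\lambda/\mu$. Let $\beta$ be the unique number in $(0,1)$ such
that
\begin{equation}\label{eq:beta}
U=\rho\beta+m,\qquad\text{where } m\egaldef\frac{\beta}{1-\beta};
\end{equation}
explicitly, $\beta=\bigl(U+\rho+1-\sqrt{(U+\rho+1)^2-4\rho U}\bigr)/(2\rho)$.
Define
\[
\pi_{j,k}\egaldef e^{-\rho\beta}\frac{(\rho\beta)^j}{j!}(1-\beta)\beta^k,
\qquad v\egaldef\min\bigl\{\mu,\lambda(1-\sqrt\beta)^2\bigr\}.
\]
The function
\[
\gamma(y)\egaldef\lambda(y-1)(1/y-\beta)
\]
increases strictly from $0$ to $\lambda(1-\sqrt\beta)^2$ on $[1,\beta^{-1/2}]$.
We denote by $z$ the unique point of $(1,\beta^{-1/2}]$ with $\gamma(z)=v$.

\begin{thm}\label{thm:main}
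Let $\alpha(0)\in\Lambda$.
\begin{enumerate}
\item[(i)] System \eqref{eq:kolmo} has a unique solution. Its only equilibrium
point in $\Lambda$ is $\pi$, and
\[
\lim_{t\to\infty}\sum_{j,k}(1+j+k)\,|\alpha_{j,k}(t)-\pi_{j,k}|=0 .
\]
In particular, $b(t)\to\beta$.
\item[(ii)] With $\alpha(\infty)=\pi$, we have
$\sum_{j,k}(j+k)\alpha_{j,k}(t)=U$ for $0\le t\le\infty$.
\item[(iii)] If
\begin{equation}\label{eq:tail}
\sum_{j+k\ge n}\alpha_{j,k}(0)=\Oc(z^{-n})\quad\text{as } n\to\infty,
\end{equation}
then $\|\alpha(t)-\pi\|=\Oc(e^{-vt})$. In particular,
$b(t)=\beta+\Oc(e^{-vt})$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:tail} holds for every finitely supported law. It also holds
when $j+k$ is Poisson, which corresponds to particles scattered independently
and uniformly over the stations.

In \cite{FF}, the estimate on $b(t)$ is stated for $\alpha(0)$ carried by
$\N\times\{0\}$, with no condition on the tail. We do not need the restriction
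on the support. A tail condition, on the other hand, cannot be avoided.

\begin{prop}\label{prop:nec}
Let $\alpha(0)\in\Lambda$ and $0<w\le v$. If $b(t)=\beta+\Oc(e^{-wt})$, then
$\sum_{j,k}y^{j+k}\alpha_{j,k}(0)<\infty$ for every $y\in(1,z)$ such that
$\gamma(y)<w$.
\end{prop}

\begin{rem}
Thus the rate $v$ forces the initial tail to be $\Oc(y^{-n})$ for every
$y\in(1,z)$, and an initial law with no exponential moment admits no
exponential rate. For a concrete case, take $\lambda=4$, $\mu=1$, $U=4/3$, so
that $\beta=1/4$, $v=1$, $z=2$. The law
$\alpha_{j,0}(0)=\frac37\bigl(\frac47\bigr)^j$ belongs to $\Lambda$ and is
carried by $\N\times\{0\}$. The series in Proposition~\ref{prop:nec} diverges
at $y=7/4$, so $b(t)-\beta$ is not $\Oc(e^{-vt})$.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first identify the solution with the law of a tandem. The main step is
Proposition~\ref{prop:sys}, which turns the problem into a tridiagonal system.
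Convergence and its speed then follow by comparison with explicit sequences.
Inequalities between sequences are meant coordinatewise. The letters $C,M$
denote constants which do not depend on $k$ or $t$.

\subsection{Existence, uniqueness and mass conservation}
Let $\Phi f(t)\egaldef\Pb(V(t)>0)$ for the tandem driven by $f$. The map $\Phi$
sends $C([0,t_0],[0,1])$ into itself, and Lemma~\ref{lem:lip} gives
\[
|\Phi f(t)-\Phi g(t)|\le K\int_0^t|f(s)-g(s)|\,ds,\qquad
t\le t_0,\quad K=2\lambda e^{4\lambda t_0}.
\]
Its $n$-th iterate has Lipschitz constant at most $(Kt_0)^n/n!$ in the uniform
norm, so $\Phi$ has a unique fixed point, for every $t_0$. By the same lemma,
the law of the tandem is the only solution of the linear system. Hence the
solutions of \eqref{eq:kolmo} correspond exactly to the fixed points of $\Phi$,
which proves existence and uniqueness.

From now on, $(R,V)$ is the tandem driven by $b$. Counting arrivals and
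departures,
\[
\E[R(t)+V(t)]=U+\lambda\int_0^tb(s)\,ds-\lambda\int_0^t\Pb(V(s)>0)\,ds=U .
\]
Since $\pi\in\Lambda$ by \eqref{eq:beta}, point (ii) follows. Moreover $\pi$ is
an equilibrium: for $\alpha=\pi$ we have $b=\beta$, and the three terms on the
right of \eqref{eq:kolmo} equal $\mu j\pi_{j,k}$, $\lambda\ind{k>0}\pi_{j,k}$
and $\lambda\beta\pi_{j,k}$.

\subsection{A tridiagonal differential system}
Write $R(t)=X(t)+Y(t)$, where $X(t)$ counts the reservations which were already
present at time $0$. Given $R(0)$, the variable $X(t)$ is binomial with
parameters $R(0)$ and $e^{-\mu t}$, so that
\begin{equation}\label{eq:X}
\Pb(X(t)\ge1)\le Ue^{-\mu t}.
\end{equation}
We count these initial reservations together with the cars, and set
\[
Q(t)\egaldef X(t)+V(t),\qquad
\delta(t)\egaldef\lambda\mu\int_0^tb(s)e^{-\mu(t-s)}\,ds .
\]

\begin{lem}\label{lem:delta}\mbox{}
\begin{enumerate}
\item[(i)] $Y(t)$ is Poisson with mean $\delta(t)/\mu$, and is independent of
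$Q(t)$.
\item[(ii)] $\overline\delta\egaldef\sup_{t\ge0}\delta(t)<\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By the marking theorem \cite[Chapter~5]{Kingman}, the pairs $(s,s')$ formed
by the starting and ending times of the new reservations are a Poisson process
with intensity $\lambda b(s)\mu e^{-\mu(s'-s)}$ on $\{0<s<s'\}$. The variable
$Y(t)$ counts its points in $\{s\le t<s'\}$. The variable $Q(t)$ depends on
this process only through its points in the disjoint set $\{s'\le t\}$.

(ii) By Markov's inequality, $R(t)+V(t)\le2U$ with probability at least $1/2$.
From each of these finitely many states, a tandem without input is empty one
unit of time later with probability at least some $p_0>0$. Independently, there
is no input during $(t,t+1]$ with probability at least $e^{-\lambda}$. Thus
$b\le1-p_0e^{-\lambda}/2$ on $[1,\infty)$, whence
$\limsup_{t\to\infty}\delta(t)<\lambda$. Finally,
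$\delta(t)\le\lambda(1-e^{-\mu t})$ for all $t$.
\end{proof}

For $n\in\Z$ let $\varphi(n)\egaldef(n-m)\ind{n\ge0}$, and for $k\in\N$ define
\begin{equation}\label{eq:W}
W_k(t)\egaldef\E\,\varphi(Q(t)-k)=\E\bigl[(Q(t)-k-m)\ind{Q(t)\ge k}\bigr].
\end{equation}
By lack of memory, all the $W_k$ would vanish if $Q(t)$ were geometric with
mean $m$. We have $|W_k(t)|\le U+m$, and $W_k(t)\to0$ as $k\to\infty$ for fixed
$t$, by dominated convergence. Mass conservation reads $\delta/\mu+\E Q=U$, or,
in view of \eqref{eq:beta},
\begin{equation}\label{eq:feedback}
\delta(t)=\lambda\beta-\mu W_0(t).
\end{equation}
Next, checking the cases $n<0$, $n=0$ and $n>0$, we find
\begin{equation}\label{eq:phi}
(1-\beta)\bigl(\varphi(n)-\varphi(n-1)\bigr)=\ind{n\ge1}-\beta\ind{n\ge0},
\end{equation}
and therefore
\begin{equation}\label{eq:diff}
(1-\beta)(W_k-W_{k+1})=\Pb(Q\ge k+1)-\beta\,\Pb(Q\ge k).
\end{equation}

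\begin{prop}\label{prop:sys}
The sequence $W$ satisfies $W'=A_tW+\eta(t)$, where
\begin{equation}\label{eq:A}
\begin{cases}
(A_t\xi)_0=-\mu\xi_0+\lambda(1-\beta)(\xi_1-\xi_0),\\[1mm]
(A_t\xi)_k=\delta(t)(\xi_{k-1}-\xi_k)+\lambda(\xi_{k+1}-\xi_k),\qquad k\ge1,
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:eta}
|\eta_k(t)|\le\frac{\lambda}{1-\beta}\,\Pb\bigl(X(t)\ge\max(k,1)\bigr).
\end{equation}
\end{prop}
\begin{proof}
The process $Q$ increases by one at rate $\mu Y$ and decreases by one at rate
$\lambda\ind{V>0}$. Since $\varphi$ has bounded increments, Dynkin's formula
and Lemma~\ref{lem:delta}(i) give
\[
W_k'=\delta\,\E\bigl[\varphi(Q-k+1)-\varphi(Q-k)\bigr]
-\lambda\,\E\bigl[\bigl(\varphi(Q-k)-\varphi(Q-k-1)\bigr)\ind{V>0}\bigr],
\]
where the right side is continuous in $t$. For $k\ge1$, this is
$(A_tW)_k+\eta_k$ with
\[
\eta_k=\lambda\,\E\bigl[\bigl(\varphi(X-k)-\varphi(X-k-1)\bigr)\ind{V=0}\bigr],
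\]
and \eqref{eq:eta} follows from \eqref{eq:phi}. For $k=0$, put
$\eta_0=\lambda\Pb(V=0,X\ge1)$. Then, by \eqref{eq:feedback} and
\eqref{eq:diff},
\[
W_0'=\delta-\lambda\Pb(V>0)
=-\mu W_0-\lambda\bigl(\Pb(Q\ge1)-\beta\bigr)+\eta_0=(A_tW)_0+\eta_0 .
\qedhere
\]
\end{proof}

The matrix $A_t$ generates a random walk on $\N$ which is killed at rate $\mu$
at the origin. The maximum principle, Lemma~\ref{lem:max}, thus gives for every
bounded $H$ with $C^1$ coordinates
\begin{equation}\label{eq:MP}
|W(s)|\le H(s)\ \text{ and }\ H'-A_tH\ge|\eta|\text{ on }[s,\infty)
\quad\Longrightarrow\quad|W|\le H\text{ on }[s,\infty).
\end{equation}

To return from $W$ to $\alpha$, set $u_k\egaldef\Pb(Q\ge k)-\beta^k$. By
\eqref{eq:diff},
\begin{equation}\label{eq:u}
u_0=0,\qquad u_{k+1}=\beta u_k+(1-\beta)(W_k-W_{k+1}).
\end{equation}
On $\{X=0\}$ the pair $(R,V)$ coincides with $(Y,Q)$, whose components are
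independent. The mean of $Y$ is $\rho\beta-W_0$, and the $\ell_1$ distance
between two Poisson laws is at most twice the distance between their means.
With \eqref{eq:X}, this gives
\begin{equation}\label{eq:back}
\|\alpha(t)-\pi\|\le2Ue^{-\mu t}+2|W_0(t)|+\sum_{k\ge0}|u_k(t)-u_{k+1}(t)| .
\end{equation}
The last sum is the $\ell_1$ distance between the law of $Q(t)$ and the
geometric law $((1-\beta)\beta^k)_k$.

\subsection{Convergence to equilibrium}\label{sec:conv}
By Lemma~\ref{lem:delta}(ii), we can fix $y\in(1,z]$ with
$y\overline\delta<\lambda$. Set
\[
g_k\egaldef y^{-k},\qquad
a\egaldef\tfrac12\min\bigl\{\mu,(y-1)(\lambda/y-\overline\delta)\bigr\}>0 .
\]
We have $(A_tg)_0\le-\mu$ and $(A_tg)_k=-(y-1)(\lambda/y-\delta(t))g_k$ for
$k\ge1$. Hence
\begin{equation}\label{eq:g}
A_tg\le-2ag,\qquad A_t\mathbf 1\le0 ,
\end{equation}
where $\mathbf 1$ is the constant sequence. By \eqref{eq:X} and \eqref{eq:eta},
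$|\eta_k(t)|\le Ce^{-\mu t}$ with $C=\lambda U/(1-\beta)$.

Let $s\ge0$ and $\varepsilon>0$. Since $W_k(s)\to0$ as $k\to\infty$, there is
an $M>0$ such that $|W_k(s)|\le\varepsilon+Mg_k$ for all $k$. In view of
\eqref{eq:g}, we may apply \eqref{eq:MP} to
\[
H_k(t)=\varepsilon+Me^{-a(t-s)}g_k+C\int_s^te^{-\mu r}\,dr ,
\]
which yields
$\limsup_{t\to\infty}\sup_k|W_k(t)|\le\varepsilon+Ce^{-\mu s}/\mu$. As
$\varepsilon$ and $s$ are arbitrary, $\sup_k|W_k(t)|\to0$.

By \eqref{eq:u}, each $u_k(t)$ tends to $0$. So does the sum in
\eqref{eq:back}, by Scheff\'e's lemma, and $\|\alpha(t)-\pi\|\to0$. The
measures $(1+j+k)\alpha_{j,k}(t)$ and $(1+j+k)\pi_{j,k}$ have the same total
mass $1+U$, so Scheff\'e's lemma also gives the weighted convergence. Finally,
an equilibrium in $\Lambda$ is a constant solution which tends to $\pi$, hence
equals $\pi$. Point (i) is proved.

\subsection{Speed of convergence}\label{sec:rate}
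Assume \eqref{eq:tail}, that is, $\Pb(Q(0)\ge n)\le Cz^{-n}$ for all $n$.

\begin{lem}\label{lem:data}
We have $|W_k(0)|\le Cz^{-k}$ and
$|\eta_k(t)|\le C\bigl(e^{-\mu t}\ind{k\le1}+e^{-2\mu t}z^{-k}\bigr)$.
\end{lem}
\begin{proof}
The first bound follows from
$|W_k(0)|\le\sum_{n>k}\Pb(Q(0)\ge n)+m\Pb(Q(0)\ge k)$. For the second, consider
Bernoulli trials with success probability $p=e^{-\mu t}$, independent of
$R(0)$, and let $N_k$ be the rank of the $k$-th success. For $k\ge1$,
\[
\Pb(X(t)\ge k)=\Pb(R(0)\ge N_k)\le C\,\E z^{-N_k}
=Cz^{-k}\Bigl(\frac{zp}{z-1+p}\Bigr)^k .
\]
The fraction is at most $\min\{1,zp/(z-1)\}$, so its $k$-th power is at most
$Cp^{\min(k,2)}$. It remains to use \eqref{eq:eta}.
\end{proof}

\paragraph{A first rate.}
Take $H=Me^{-at}g$. By \eqref{eq:g}, $H'-A_tH\ge aH$. Since $a\le\mu$ and
$y\le z$, Lemma~\ref{lem:data} shows that \eqref{eq:MP} applies with $s=0$ when
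$M$ is large. Then \eqref{eq:feedback} gives
$\delta(t)-\lambda\beta=\Oc(e^{-at})$, and consequently the function
\begin{equation}\label{eq:G}
G(t)\egaldef\exp\int_0^t\bigl(z|\delta(s)-\lambda\beta|+e^{-\mu s}\bigr)\,ds\ \ge1
\end{equation}
is bounded.

\paragraph{The rate $v$.}
Let $A_\infty$ be the matrix \eqref{eq:A} with $\lambda\beta$ in place of
$\delta(t)$, and set
\[
h_0\egaldef z^{-1/2},\qquad h_k\egaldef z^{-k}\quad(k\ge1).
\]
The value at $0$ is lowered in order to absorb $\eta_0$ and $\eta_1$. Since
$\gamma(z)=v$,
\[
(A_\infty h+vh)_k=
\begin{cases}
-(\mu-v)h_0-\lambda(1-\beta)(h_0-h_1),&k=0,\\
-\lambda\beta(1-h_0),&k=1,\\
0,&k\ge2.
\end{cases}
\]
As $v\le\mu$ and $h_1<h_0<1$, the first two values are at most $-\sigma$, for
some $\sigma>0$. Moreover $0\le h_{k-1}-h_k\le zh_k$ for $k\ge1$, so that
$(A_t-A_\infty)h\le z|\delta(t)-\lambda\beta|\,h$. Therefore
$H(t)=MG(t)e^{-vt}h$ satisfies
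\[
(H'-A_tH)_k\ge MG(t)e^{-vt}\bigl(\sigma\ind{k\le1}+e^{-\mu t}h_k\bigr)
\ge M\bigl(\sigma e^{-\mu t}\ind{k\le1}+e^{-2\mu t}h_k\bigr).
\]
By Lemma~\ref{lem:data}, \eqref{eq:MP} applies with $s=0$ when $M$ is large.
Since $G$ is bounded, we obtain
\[
|W_k(t)|\le Ce^{-vt}z^{-k},\qquad k\in\N,\ t\ge0 .
\]
Solving \eqref{eq:u} gives $\sum_k|u_k|\le2\sum_k|W_k|=\Oc(e^{-vt})$, and point
(iii) follows from \eqref{eq:back}. This completes the proof of
Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Necessity of a tail condition}\label{sec:nec}
We now prove Proposition~\ref{prop:nec}. The idea is that fast convergence of
$b$ forces the initial particles to be cleared quickly.

Let $y$ be as in the proposition, and choose $x\in(y,z)$ with $\gamma(x)<w$.
Since $w\le\mu$, the definition of $\delta$ and \eqref{eq:feedback} give
\begin{equation}\label{eq:W0}
-\mu W_0(t)=\delta(t)-\lambda\beta=\Oc(e^{-\gamma(x)t}).
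\end{equation}
In particular, the function $G$ of \eqref{eq:G} is again bounded. Let $D(t)$
count the new reservations which have become cars by time $t$. By the proof of
Lemma~\ref{lem:delta}(i), $D$ is a Poisson process with intensity $\delta(t)$,
independent of $S$ and $Q(0)$. Define
\[
Z(t)\egaldef Q(0)+D(t)-S(t),\qquad\tau\egaldef\inf\{t\ge0:Z(t)=0\}.
\]

\begin{lem}\label{lem:tau}
$\Pb(\tau>t)=\Oc(e^{-\gamma(x)t})$.
\end{lem}
\begin{proof}
The process $\widetilde Q(t)=Z(t)-\min_{s\le t}Z(s)$ is the initially empty
queue with arrivals $D$ and potential services $S$. Hence
$\widetilde Q\le V\le Q$. On $\{\tau>t\}$ we have
$\widetilde Q(t)\le Z(t)-1\le Q(t)-1$. Setting
$\widetilde W_k=\E\,\varphi(\widetilde Q-k)$, we get
\[
\Pb(\tau>t)\le\E[Q(t)-\widetilde Q(t)]=W_0(t)-\widetilde W_0(t).
\]
By \eqref{eq:W0}, it remains to bound $\widetilde W_0$. The sequence
$\widetilde W$ is bounded, and the computation of Proposition~\ref{prop:sys},
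without the use of \eqref{eq:feedback}, gives
\[
\widetilde W_k'=(\widetilde A_t\widetilde W)_k+(\delta(t)-\lambda\beta)\ind{k=0},
\qquad\widetilde W_k(0)=-m\ind{k=0},
\]
where $\widetilde A_t$ is \eqref{eq:A} with the term $-\mu\xi_0$ deleted. Take
$H_k(t)=MG(t)e^{-\gamma(x)t}x^{-k}$. For $k\ge1$,
\[
(\widetilde A_tH)_k=\bigl(-\gamma(x)+(x-1)(\delta(t)-\lambda\beta)\bigr)H_k\le H_k',
\]
while
\[
(H'-\widetilde A_tH)_0\ge\bigl(\lambda(1-\beta)(1-1/x)-\gamma(x)\bigr)H_0
=\frac{\lambda\beta(x-1)^2}{x}\,H_0 .
\]
For large $M$, the last quantity exceeds $|\delta(t)-\lambda\beta|$ by
\eqref{eq:W0}, and Lemma~\ref{lem:max} gives
$|\widetilde W_0|\le H_0=\Oc(e^{-\gamma(x)t})$.
\end{proof}

For $c\in\{x,y\}$, put
$\Gamma_c(t)=\int_0^t(c-1)(\lambda/c-\delta(s))\,ds$. By \eqref{eq:W0},
$\Gamma_c(t)=\gamma(c)t+\Oc(1)$. Let $\E_n$ refer to the walk $Z$ started from
$n$, under which $c^{Z(t)}e^{\Gamma_c(t)}$ is a martingale. Stopping at
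$\min(\tau,t)$,
\[
y^n=\E_n\bigl[e^{\Gamma_y(\tau)}\ind{\tau\le t}\bigr]
+e^{\Gamma_y(t)}\,\E_n\bigl[y^{Z(t)}\ind{\tau>t}\bigr].
\]
Since $Z(t)>0$ on $\{\tau>t\}$, the last term is at most
$e^{\Gamma_y(t)}\E_nx^{Z(t)}=x^ne^{\Gamma_y(t)-\Gamma_x(t)}$, which tends to
$0$ because $\gamma(y)<\gamma(x)$. Letting $t\to\infty$ and then averaging over
$n=Q(0)$, we conclude from Lemma~\ref{lem:tau} that
\[
\E\,y^{Q(0)}\le C\,\E\,e^{\gamma(y)\tau}<\infty .
\]
Proposition~\ref{prop:nec} is proved. \hfill$\blacksquare$

\appendix
\section{Linear systems with time-dependent rates}

\begin{lem}\label{lem:lip}
Let $f,g:[0,\infty)\to[0,1]$ be continuous. If $\alpha^f$ and $\alpha^g$ are
solutions of the linear systems driven by $f$ and $g$, with the same initial
law, then
\[
\|\alpha^f(t)-\alpha^g(t)\|\le2\lambda e^{4\lambda t}\int_0^t|f(s)-g(s)|\,ds .
\]
\end{lem}
\begin{proof}
Write the system driven by $f$ as $\alpha'=\alpha T+\alpha B_{f(t)}$. Here $T$
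generates the moves $(j,k)\to(j-1,k+1)$, and $B_{f(t)}$ generates the arrivals
and departures, whose total rate is at most $2\lambda$. The matrix $T$ is block
diagonal, with finite blocks $\{j+k=n\}$. Thus $e^{tT}$ is a well-defined
stochastic matrix, and variation of constants in each block gives
\[
\alpha^f(t)=\alpha(0)e^{tT}+\int_0^t\alpha^f(s)B_{f(s)}e^{(t-s)T}\,ds .
\]
Subtract the same identity for $g$. Since $e^{tT}$ is a contraction of
$\ell_1$ and
\[
\|\alpha^fB_f-\alpha^gB_g\|\le4\lambda\|\alpha^f-\alpha^g\|+2\lambda|f-g|,
\]
Gronwall's lemma gives the result.
\end{proof}

The second lemma is the classical maximum principle for matrices with
nonnegative off-diagonal entries; compare \cite[Lemma~2.4]{CEL}.

\begin{lem}\label{lem:max}
Let $(A_t)_{t\ge s}$ be tridiagonal matrices indexed by $\N$, with uniformly
bounded entries, nonnegative off-diagonal entries and nonpositive row sums. Let
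$W_k(t)$ and $H_k(t)$ be bounded on $\N\times[s,\infty)$ and $C^1$ in $t$. If
\[
|W(s)|\le H(s)\qquad\text{and}\qquad|W'-A_tW|\le H'-A_tH\ \text{ on }[s,\infty),
\]
then $|W|\le H$ on $[s,\infty)$.
\end{lem}
\begin{proof}
Choose $L>0$ such that $A_t+LI$ has nonnegative entries; its row sums are at
most $L$. For either sign, $\xi(t)=e^{Lt}(\pm W(t)-H(t))$ satisfies
$\xi(s)\le0$ and $\xi'\le(A_t+LI)\xi$. The function
$n(t)=\sup_k\max(\xi_k(t),0)$ is measurable and locally bounded, and
$\xi_k'\le Ln$ for every $k$. Hence $n(t)\le L\int_s^tn(r)\,dr$, and $n=0$ by
Gronwall's lemma.
\end{proof}

\end{document}
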